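\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\renewcommand\thesubsection{(\alph{subsection})}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{test}{Hypothesis Test}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\AIC}{\mathrm{AIC}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Normal quantiles and chi-squared regions for\\ information criteria at every sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

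\begin{abstract}
An information criterion is a non-linear function of noisy data, and its significance is usually judged by a limit theorem. For independent normal errors of known variance, two finite-sample results are proved that can take the place of such theorems. Their constants do not depend on the number of data points.

First, let a statistic stay within $K|h|^2$ of each of its tangent planes, where $h$ is the displacement measured in error bars. Then for every $z$, its quantile of order $\Phi(z)$ equals its mean plus $z$ standard deviations, to within $K(z^2+13|z|+14)$. This covers the difference in the Akaike Information Criterion (AIC) between any two linear or convex models, however mis-specified. Up to an explicit error probability, it also covers non-linear models whose fits survive an inflation of the residuals.

Second, any $m$ integrable statistics, smooth or not, have a confidence region for their means that uses the ordinary $\chi^2_m$ critical value and never under-covers. From it come regions for the differences in expected discrepancy among arbitrary fitting procedures of polynomial growth. For least-squares fits that are regular near the data, these regions exceed the Wald ellipsoid by little more than a fixed margin.

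If error bars are absent and mis-specification is unrestricted, a linear model with $k$ parameters, where $k(n-k-4)\ge2$, has no unbiased criterion. The least possible worst-case bias is half the AICc penalty.
\end{abstract}

\section{Introduction}

\subsection{Background and overview}

When two regression models are fitted to one data set, the difference $\Delta$ of their AIC values (Akaike 1973) estimates which fit is closer to the truth on average. Whether an observed $\Delta$ is significant is a separate question. Maier (2013) took up this question for data with error bars. For two linear models he computed the variance of $\Delta$ and an unbiased estimator of it. He then showed that $\Delta$ is asymptotically normal as the number $n$ of data points grows, if the mis-specifications of the models separate in proportion to $n$ and a certain trace stays bounded. On this he based a $z$-test, and he sketched an extension to non-linear models by power series.

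The conditions exclude a common situation, in which the two fits are close together. The same difficulty affects the tests of Linhart (1988) and Vuong (1989). Shi (2015), Schennach \& Wilhelm (2017) and Liao \& Shi (2020) have modified Vuong's test so that its size is controlled uniformly, and Bei \& Navjeevan (2026) treat the underlying failure of the delta method. These guarantees are asymptotic. At finite $n$, Andrews \& Mikusheva (2016) bound minimum distance statistics in terms of the curvature of the null hypothesis. Bellec \& Zhang (2021) obtain variance formulas for Stein's risk estimate. Trippe, Deshpande \& Broderick (2023) bound differences of realized losses, exactly for certain shrinkage estimators and approximately for general affine ones.

Here no limit is taken. The normal law of the data is split into normal laws of low dimension, on each of which the statistics of interest keep their means. The splitting depends on the unknown truth, but it never has to be computed. It is enough to prove a statement that holds on every possible piece. The splitting (\S\,2$a$) is a variant of known ones. It descends from the needle decomposition of Lov\'asz \& Simonovits (1993) and the stochastic localization of Eldan (2013). Klartag (2018) split the complex normal law into low-dimensional normal laws centred on the zero set of a holomorphic map. Eldan, Koehler \& Zeitouni (2022) steered a localization of the Ising model so as to preserve the mean of a test function, and we use their way of steering. What is new here is the following two consequences.

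The first is a confidence region for the means of any $m$ integrable statistics, with the $\chi^2_m$ critical value (Theorem~\ref{thm:region}). No smoothness is needed for its validity.

The second comes from preserving the variance together with the mean. A statistic that is linear up to a quadratic remainder turns out to have normal quantiles up to a quadratic correction, in the centre and in both tails (Theorem~\ref{thm:quantile}). This has the form of Tusn\'ady's inequality for the binomial law (see Bretagnolle \& Massart 1989). Two kinds of earlier result are closest to it. The second-order Poincar\'e inequality of Chatterjee (2009) bounds the total variation distance from normality. It involves the size of the gradient as well as that of the Hessian, and it is uninformative in the far tails. Second-order concentration inequalities (Laurent \& Massart 2000; Adamczak \& Wolff 2015; Bobkov, G\"otze \& Sambale 2019) control the tails, but not with the normal quantile as leading term. In Theorem~\ref{thm:quantile} the leading term is that quantile times the true standard deviation, and the gradient does not appear.

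In \S\,3 these results are applied to model selection with error bars. The separation and trace conditions are removed, and Maier's $z$-statistic is calibrated from both sides for every pair of linear models. Non-linear models are treated without a series expansion. In \S\,4 we turn to data without error bars, where the unbiased criterion on which such tests rest does not exist. The results and their limits are summarized in \S\,5.

\subsection{AIC basics}

Except in \S\,4, the error bars are known and are used as units. The data vector is then $Y\sim N(\mu,I_n)$, with $\mu\in\R^n$ unknown and unrestricted. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Phi$ for the standard normal distribution function.

A \emph{fit} is a Borel map $\hat y\colon\R^n\to\R^n$ of at most polynomial growth, and $\RSS(y)=|y-\hat y(y)|^2$. A \emph{model} is a non-empty closed set $\mathcal M\subset\R^n$ with a nominal number $k\le n$ of parameters. Its \emph{least-squares fit} sends $y$ to a nearest point of $\mathcal M$, and $\AIC=\RSS+2k$. The model is linear if $\mathcal M$ is a $k$-dimensional subspace. It is not assumed that $\mu\in\mathcal M$.

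The Kullback--Leibler divergence between $N(\mu,I_n)$ and $N(\hat y,I_n)$ is $|\hat y-\mu|^2/2$. So the expected overall discrepancy, on which selection is to be based, is up to a constant one half of
\begin{equation}\label{eq:risk}
R:=E\,|\hat y(Y)-\mu|^2=E\,\RSS(Y)+2\,E\ip{Y-\mu}{\hat y(Y)}-n .
\end{equation}
For a linear model the last expectation equals $k$, and $\AIC-n$ is unbiased for $R$. For other models this expectation generally depends on $\mu$ (Stein 1981; Efron 2004).

\section{Reduction to a few dimensions}

\subsection{A general decomposition}

\begin{theorem}\label{thm:needle}
Let $F\colon\R^n\to\R^m$ be Borel, with $E|F(Y)|<\infty$ and $\theta=E\,F(Y)$. There is a random pair $(a,B)$, where $a\in\R^n$ and $B$ is an $n\times m$ matrix with $\|B\|\le1$, such that for $\xi\sim N(0,I_m)$ independent of $(a,B)$,
\[
a+B\xi\sim N(\mu,I_n)
\qquad\text{and}\qquad
E\,[\,F(a+B\xi)\mid a,B\,]=\theta\quad\text{almost surely.}
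\]
\end{theorem}

\begin{proof}
If $m\ge n$, take $a=\mu$ and $B=(I_n,0)$. So let $m<n$. Write $U_F(a,\Sigma)$ for the mean of $F$ under $N(a,\Sigma)$. Call a random pair $(a,\Sigma)$ with $0\preceq\Sigma\preceq I_n$ a \emph{splitting} if the mixture of the laws $N(a,\Sigma)$ is $N(\mu,I_n)$.

Suppose first that $F$ is smooth with compact support, and let $C$ bound the operator norms of the Hessians of its components. Fix $t\in(0,1)$ and start from $(a_0,\Sigma_0)=(\mu,I_n)$. Given $(a_j,\Sigma_j)$, stop if $\Sigma_j$ has at most $m$ eigenvalues $\ge t$. Otherwise the corresponding eigenvectors span a space of dimension greater than $m$. This space contains a unit vector $e$ orthogonal to the gradients in $a$ of the $m$ components of $U_F$ at $(a_j,\Sigma_j)$. Choose $e$ measurably, let $g_j$ be a fresh standard normal variable, and put
\[
a_{j+1}=a_j+\sqrt t\,g_j\,e,\qquad \Sigma_{j+1}=\Sigma_j-t\,ee^{\mathsf T}\succeq0 .
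\]
Averaging $N(a_{j+1},\Sigma_{j+1})$ over $g_j$ gives back $N(a_j,\Sigma_j)$. So every stage is a splitting, and $U_F(a_j,\Sigma_j)$ is a martingale, which is held constant after stopping. The trace falls by $t$ at each step, so there are at most $n/t$ steps.

By Taylor's theorem and the choice of $e$, each component of $U_F(a_{j+1},\Sigma_j)-U_F(a_j,\Sigma_j)$ is at most $Ctg_j^2/2$ in absolute value. Also, $U_F(a_{j+1},\Sigma_j)$ is the average of $U_F(a_{j+1}+\sqrt t\,g\,e,\Sigma_{j+1})$ over a standard normal $g$. Hence each of its components is within $Ct/2$ of that of $U_F(a_{j+1},\Sigma_{j+1})$. The martingale increments are therefore bounded componentwise by $Ct(1+g_j^2)/2$. They are orthogonal, so the final splitting satisfies
\[
E\,|U_F-\theta|^2\le \tfrac32\,mnC^2t .
\]
Moreover, the $(m+1)$st largest eigenvalue of its $\Sigma$ is less than $t$.

For general $F$, choose smooth compactly supported $F^i$ with $\delta_i:=E|F(Y)-F^i(Y)|\to0$. Under any splitting, $U_F$ is almost surely defined and $E|U_F-U_{F^i}|\le\delta_i$. Applying the first part to $F^i$ with $t$ small gives splittings $\pi_i$ for which
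\[
E_{\pi_i}|U_F-\theta|\le2\delta_i+1/i,
\]
and for which the $(m+1)$st eigenvalue is below $1/i$. The $\pi_i$ are tight, since $E|a-\mu|^2\le n$. Let $\pi$ be a weak limit along a subsequence. If $\varphi$ is bounded and continuous then so is $U_\varphi$, and hence $\pi$ is a splitting. Under $\pi$ the rank of $\Sigma$ is at most $m$. For every $j$,
\[
E_\pi|U_F-\theta|\le\delta_j+\lim_i E_{\pi_i}|U_{F^j}-\theta|\le2\delta_j ,
\]
so $U_F=\theta$ almost surely. Finally, choose $B$ measurably with $BB^{\mathsf T}=\Sigma$.
\end{proof}

Given $(a,B)$, the law of $a+B\xi$ will be called a \emph{needle}.

\subsection{Confidence regions}

The data may be regarded as drawn from one needle, whose mean of $F$ is $\theta$. That needle is unknown. But it passes through the data point, and its centre is at a standardized distance $\chi_m$ from it. This suggests collecting the means of $F$ over all such needles.

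\begin{definition}\label{def:region}
For $z\ge0$, the region $\mathcal C_z(y)\subset\R^m$ is the set of all averages
\[
E\,F\bigl(y+B(\xi-x)\bigr),\qquad \xi\sim N(0,I_m),
\]
that exist, as $B$ ranges over $n\times m$ matrices with $\|B\|\le1$, and $x$ over vectors in $\R^m$ with $|x|\le z$.
\end{definition}

\begin{theorem}\label{thm:region}
Let $F\colon\R^n\to\R^m$ be Borel. For every $\mu$ at which $E|F(Y)|<\infty$, and every $z\ge0$,
\[
P\bigl(E\,F(Y)\in\mathcal C_z(Y)\bigr)\ \ge\ P(\chi_m^2\le z^2).
\]
\end{theorem}

\begin{proof}
The set of $y$ for which $\theta\in\mathcal C_z(y)$ is a projection of a Borel set, so it is Lebesgue measurable. Represent $Y$ as $a+B\xi$, as in Theorem~\ref{thm:needle}. On the event $|\xi|\le z$, use this $B$ in Definition~\ref{def:region}, with $x$ the realized value of $\xi$. Then $Y-Bx=a$, and the resulting average is $\theta$.
\end{proof}

For a linear $F$ of rank $m$, the region is the usual confidence ellipsoid and equality holds. So the critical value cannot be lowered. To describe the region for non-linear $F$ we use the following notion.

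\begin{definition}
A function $G\colon\R^n\to\R$ is \emph{$(K,L)$-flat at $y$}, with slope $g\in\R^n$, if
\[
|G(y+h)-G(y)-\ip gh|\le K|h|^2+L|h|\qquad\text{for all }h\in\R^n .
\]
When $L=0$ it is called \emph{$K$-flat at $y$}.
\end{definition}

A function whose Hessian has operator norm at most $2K$ is $K$-flat everywhere.

\begin{corollary}\label{cor:wald}
Let each component of $F$ be $K$-flat at $y$, and let the slopes form the rows of a matrix $J$. Then
\[
\mathcal C_z(y)\subset\bigl\{F(y)+Jh+r:\ |h|\le z,\ \max\nolimits_l|r_l|\le K(m+z^2)\bigr\}.
\]
\end{corollary}

\begin{proof}
The displacement $B(\xi-x)$ has mean $h=-Bx$ and mean square at most $m+z^2$.
\end{proof}

The set $\{F(y)+Jh:|h|\le z\}$ is the Wald ellipsoid, as given by the ordinary propagation of errors. Widening it by $K(m+z^2)$ makes it valid in every dimension, even where $J$ is singular. The constant $K$ may depend on the observed $y$.

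\subsection{Normal quantiles}

We now preserve two moments of a single statistic.

\begin{theorem}\label{thm:quantile}
Let $G\colon\R^n\to\R$ be Borel, and $(K,L)$-flat at every point of a Borel set $\Omega$ with $P(Y\notin\Omega)\le\eta<1$. Then $G(Y)$ has a finite mean $\theta$ and standard deviation $\tau$. For every real $z$,
\begin{align}
P\bigl(G(Y)\le\theta+\tau z+w(z)\bigr)&\ge\Phi(z)-3\eta,\label{eq:upper}\\
P\bigl(G(Y)<\theta+\tau z-w(z)\bigr)&\le\Phi(z)+3\eta,\label{eq:lower}
\end{align}
where
\[
w(z)=K\,(z^2+13|z|+14)+L\,(4|z|+6).
\]
\end{theorem}

\begin{proof}
Flatness at a single point implies quadratic growth, so all moments are finite. Apply Theorem~\ref{thm:needle} to $F=(G,G^2)$, with $m=2$. On almost every needle, $f(\xi):=G(a+B\xi)$ has mean $\theta$ and standard deviation $\tau$. Call a needle good if $P(a+B\xi\notin\Omega\mid a,B)\le1/3$. By Markov's inequality, a needle is good with probability at least $1-3\eta$.

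Fix a good needle. The unit disc has probability $1-e^{-1/2}>1/3$, so it contains a point $\xi_0$ with $a+B\xi_0\in\Omega$. Expanding $G$ there and using $\|B\|\le1$ gives
\[
f(\xi)=c+\ip b\xi+r(\xi),\qquad |r(\xi)|\le\omega(\xi):=K(|\xi|+1)^2+L(|\xi|+1),
\]
for some $c\in\R$ and $b\in\R^2$. Taking means gives $\theta=c+E\,r$. Comparing standard deviations gives $\bigl|\tau-|b|\bigr|\le(E\,\omega^2)^{1/2}$. In particular,
\[
f(\xi)-\theta\le\ip b\xi+\omega(\xi)+E\,\omega .
\]
The function $\omega$ is convex. By Lemma~A in Appendix~A, $\ip b\xi+\omega(\xi)\le|b|z+\bar\omega$ with probability at least $\Phi(z)$. Here $\bar\omega$ is the supremum of $E[\omega\mid A]$ over events $A$ of probability at least $p:=\Phi(-|z|)$. So on this needle, with probability at least $\Phi(z)$,
\begin{equation}\label{eq:three}
f(\xi)-\theta\le\tau z+|z|\,(E\,\omega^2)^{1/2}+E\,\omega+\bar\omega .
\end{equation}

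The variable $|\xi|^2$ is exponential with mean $2$. Thus $E|\xi|^4=8$, and $E[\,|\xi|^2\mid A]\le2\ln(1/p)+2$ whenever $P(A)\ge p$. The normal hazard rate at $u\ge0$ is at most $u+\sqrt{2/\pi}$. Integrating it gives
\[
2\ln(1/p)+2\le z^2+1.6|z|+3.39\le(|z|+1.85)^2 .
\]
By Minkowski's inequality,
\[
E\,\omega\le5.83K+2.42L,\qquad (E\,\omega^2)^{1/2}\le7.2K+2.42L,
\]
\[
\bar\omega\le K(|z|+2.85)^2+L(|z|+2.85).
\]
The last three terms of \eqref{eq:three} therefore sum to at most $w(z)$. Averaging over needles proves \eqref{eq:upper}. Applying \eqref{eq:upper} to $-G$ and $-z$ proves \eqref{eq:lower}.
\end{proof}

The coefficient of $z^2$ in $w(z)$ cannot be reduced, as $G(y)=Ky_1^2$ shows when $\mu=0$ and $z\to\infty$. A bound of Berry--Esseen type follows.

\begin{corollary}\label{cor:be}
In Theorem~\ref{thm:quantile}, let $L=0$ and $K,\tau>0$. With an absolute constant $C$,
\[
\sup\nolimits_x\bigl|P(G(Y)\le\theta+\tau x)-\Phi(x)\bigr|\le CK/\tau+3\eta .
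\]
\end{corollary}

\begin{proof}
We may assume that $\delta:=K/\tau\le1/400$. For $|x|\le1/(400\delta)$, put $z_\pm=x\pm100\,\delta(1+x^2)$. Then $|z_\pm-x|\le(1+|x|)/4$, and so
\[
w(z_\pm)/\tau\le21\,\delta(1+z_\pm^2)<100\,\delta(1+x^2).
\]
By the theorem, the probability lies between $\Phi(z_-)-3\eta$ and $\Phi(z_+)+3\eta$. The difference $\Phi(z_+)-\Phi(z_-)$ is $O(\delta)$, uniformly in these $x$. Larger $|x|$ are handled by monotonicity.
\end{proof}

\section{Selection with error bars}

In this section $\hat y^0,\dots,\hat y^m$ are competing fits, and $R^0,\dots,R^m$ are the corresponding values of \eqref{eq:risk}. For least-squares fits we write $\Delta^l=\AIC^l-\AIC^0$, or simply $\Delta$ if $m=1$.

\subsection{AIC variability and significance tests}

\begin{definition}
Let $s>1$. A least-squares fit is \emph{$s$-stable at $y$} if $\hat y(y)$ is also a nearest point of $\mathcal M$ to $\hat y(y)+s\,(y-\hat y(y))$.
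\end{definition}

The condition can be checked by multiplying the residuals by $s$ and fitting again. It makes no reference to a parametrization or to the number of parameters. A convex model is $s$-stable at every $y$, for every $s$.

\begin{lemma}\label{lem:stable}
Let a least-squares fit be $s$-stable at $y$, and put $K=s/(s-1)$. For all $h$,
\[
-K|h|^2\le\RSS(y+h)-|y+h-\hat y(y)|^2\le0,\qquad |\hat y(y+h)-\hat y(y)|\le2K|h| .
\]
If $\hat y^0$ and $\hat y^l$ are both $s$-stable at $y$, then $\Delta^l$ is $K$-flat at $y$, with slope $2(\hat y^0(y)-\hat y^l(y))$.
\end{lemma}

\begin{proof}
Let $r=y-\hat y(y)$ and $v=\hat y(y+h)-\hat y(y)$. Stability gives $|sr-v|^2\ge|sr|^2$, that is, $2\ip rv\le|v|^2/s$. Hence
\[
0\ge\RSS(y+h)-|r+h|^2=|v|^2-2\ip rv-2\ip hv\ge|v|^2/K-2|h||v|\ge-K|h|^2 .
\]
This yields both of the stated inequalities. The last claim follows by subtraction, since the terms $|h|^2$ cancel.
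\end{proof}

\begin{theorem}\label{thm:models}
Let two models be fitted by least squares, with $n$ and $\mu$ arbitrary.
\begin{enumerate}
\item[(i)] Suppose that with probability at least $1-\eta>0$, both fits are $s$-stable at $Y$. Then $\Delta$ satisfies \eqref{eq:upper} and \eqref{eq:lower}, with $K=s/(s-1)$ and $L=0$.
\item[(ii)] If both models are convex, the same holds with $\eta=0$ and $K=1$. Moreover, for $z\ge0$,
\[
P\bigl(|\Delta-E\Delta|\le1+z^2+2z\,|\hat y^1-\hat y^0|\bigr)\ge2\Phi(z)-1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) combines Lemma~\ref{lem:stable} with Theorem~\ref{thm:quantile}. For convex models, letting $s\to\infty$ in the lemma shows that $\Delta$ is $1$-flat everywhere. Now apply Theorem~\ref{thm:quantile}, and then Theorem~\ref{thm:region} and Corollary~\ref{cor:wald} with $m=1$.
\end{proof}

By Corollary~\ref{cor:be}, the AIC difference of two convex models is asymptotically normal whenever its variance tends to infinity. No separation or trace condition is needed.

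For linear models, the unknown standard deviation can be replaced by an estimate. Let $A$ be the projection onto $\mathcal M^0$ minus the projection onto $\mathcal M^1$, so that $\|A\|\le1$. The variance of $\Delta$ is $\tau^2=2\tr A^2+4|A\mu|^2$, and Maier's unbiased estimator of it is $4|AY|^2-2\tr A^2$. We truncate this at the smallest possible variance, and define $S\ge0$ by
\[
S^2=\max\bigl\{4|AY|^2-2\tr A^2,\ 2\tr A^2\bigr\}.
\]

\begin{theorem}\label{thm:student}
For any two linear models, every $n$ and $\mu$, and every real $z$,
\[
P\bigl(\Delta-E\Delta>zS+17(|z|+1)^2\bigr)\le1-\Phi(z)\le P\bigl(\Delta-E\Delta\ge zS-17(|z|+1)^2\bigr).
\]
\end{theorem}

\begin{proof}
Put $c^2=2\tr A^2$, $V=2|AY|$ and $V_0=(E\,V^2)^{1/2}=(\tau^2+c^2)^{1/2}$. Then $S=\psi(V)$ and $\tau=\psi(V_0)$, where $\psi(v)=\max\{v^2-c^2,c^2\}^{1/2}$ is $\sqrt2$-Lipschitz. As a function of the data, $V$ is $2$-Lipschitz. So by the Gaussian Poincar\'e inequality,
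\[
E(V-V_0)^2=2V_0(V_0-E\,V)\le2\Var V\le8 .
\]
Therefore $|E\,S-\tau|\le4$. Also $S$ is $2\sqrt2$-Lipschitz, so its standard deviation is at most $2\sqrt2$.

The statistic $G=\Delta-zS$ is $(1,2\sqrt2\,|z|)$-flat everywhere. Its standard deviation $\tau_G$ is within $2\sqrt2\,|z|$ of $\tau$. Thus
\[
|E\,G+\tau_Gz-E\Delta|=|z|\,|\tau_G-E\,S|\le2\sqrt2\,z^2+4|z| .
\]
Adding $w(z)$ gives at most $15.2z^2+34|z|+14\le17(|z|+1)^2$. Apply Theorem~\ref{thm:quantile} to $G$, with $\eta=0$.
\end{proof}

So at a fixed level, the threshold $zS$ is correct to within a fixed number of AIC units, in both directions. This is uniform over all data sizes, designs and mis-specifications. For linear models $E\Delta=R^1-R^0$, and we obtain the following.

\begin{test}
For two linear models, let $H_0$ state that their expected overall discrepancies are equal. Choose $z>0$ with $2(1-\Phi(z))=\alpha$. Reject $H_0$ if
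\begin{equation}\label{eq:test}
|\Delta|>1+z^2+2z\,|\hat y^1-\hat y^0| .
\end{equation}
By Theorem~\ref{thm:models}(ii), this test has level $\alpha$ for every $n$. By Theorem~\ref{thm:student}, so has the test that rejects if $|\Delta|>zS+17(z+1)^2$.
\end{test}

The first test has the smaller additive constant and suits models with few parameters. The second has the correct leading term even when $\tr A^2$ is large. The choice between them must be made before the data are seen.

\begin{remark}
At $z=1,2,3$ the term $1+z^2$ equals $2,5,10$. These are the customary rule-of-thumb thresholds for an AIC difference. By \eqref{eq:test}, they become valid one-, two- and three-sigma thresholds once $2z$ times the distance between the two fits is added.
\end{remark}

\subsection{Expected discrepancies of arbitrary fits}

For non-linear models, $E\Delta^l$ need not equal $R^l-R^0$. If a fit has jumps, as the least-squares fit of a non-convex model does, then Stein's divergence formula does not in general repair the bias either. We therefore use a perturbation estimate of the number of parameters, like that of Ye (1998). For $\varepsilon\in(0,1)$ and $W\sim N(0,I_n)$, let
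\[
k_\varepsilon(x)=\varepsilon^{-1/2}E\ip W{\hat y(x+\sqrt\varepsilon\,W)},\qquad
\AIC_\varepsilon(x)=E\,\RSS(x+\sqrt\varepsilon\,W)+2k_\varepsilon(x).
\]
Let $F$ have the components $\AIC^l_\varepsilon-\AIC^0_\varepsilon$, for $l=1,\dots,m$. For $\rho>0$, let $\mathcal D(y)$ be the union of the regions $\mathcal C_z(x)$ of this $F$ over all $x$ with $|x-y|\le\rho$.

\begin{theorem}\label{thm:fits}
For any $m+1$ fits, and every $n$ and $\mu$,
\[
P\bigl((R^l-R^0)_{l=1}^m\in\mathcal D(Y)\bigr)\ge P(\chi_m^2\le z^2)\;P(\varepsilon\chi^2_n\le\rho^2).
\]
\end{theorem}

\begin{proof}
Write $Y=X+\sqrt\varepsilon\,W$, where $X\sim N(\mu,(1-\varepsilon)I_n)$ is independent of $W$. Since $E[W\mid Y]=\sqrt\varepsilon\,(Y-\mu)$, we have $E\,k_\varepsilon(X)=E\ip{Y-\mu}{\hat y(Y)}$. By \eqref{eq:risk}, $E\,F(X)=(R^l-R^0)_l$ exactly.

Theorem~\ref{thm:needle} holds for $X$ in place of $Y$, because rescaling about $\mu$ only multiplies $B$ by $\sqrt{1-\varepsilon}$. Hence so does Theorem~\ref{thm:region}, and $\mathcal C_z(X)$ covers $E\,F(X)$ with probability at least $P(\chi_m^2\le z^2)$. On the independent event $\varepsilon|W|^2\le\rho^2$, the set $\mathcal C_z(X)$ is contained in $\mathcal D(Y)$.
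\end{proof}

For any $\rho$, the second factor can be brought as near to $1$ as desired by decreasing $\varepsilon$. With $\varepsilon=n^{-3}$ and $\rho=2/n$, it is at least $1-e^{-n/2}$. Regularity enters only in the size of the region.

\begin{theorem}\label{thm:size}
Let $n\ge2$, $\varepsilon=n^{-3}$ and $\rho=2/n$. Suppose that all the fits are least-squares fits that are $s$-stable at $y$, and put $K=s/(s-1)$. Suppose also that on the ball of radius $z+\sqrt m+3+3\sqrt{\ln n}$ about $y$, each $\hat y^l$ is Lipschitz, with $|\dv\hat y^l-k_l|\le D$ almost everywhere. Then every point of $\mathcal D(y)$ has coordinates
\[
\Delta^l(y)+2\ip{\hat y^0(y)-\hat y^l(y)}h+r_l,\qquad l=1,\dots,m,
\]
for a single $h$ with $|h|\le z+2/n$, and with $|r_l|\le K(m+z^2)+4D+o(1)$. The term $o(1)$ depends only on $n,m,z,K,D$, and tends to zero as $n\to\infty$ with the others fixed.
\end{theorem}

The proof is in Appendix~B. The data lie at a distance of about $\sqrt n$ from the truth. Yet smoothness of the fits is required only within a distance of order $\sqrt{\ln n}$ of the data.

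\section{Selection without error bars}

Now let $Y\sim N(\mu,\sigma^2I_n)$, with $\sigma$ unknown. Consider one linear model with $k$ parameters, and put $\hat\sigma^2=\RSS/n$. Let $\lambda$ be the squared distance from $\mu$ to the model, divided by $\sigma^2$. By Theorem~4.2 of Maier (2013), twice the expected overall discrepancy is, up to a constant,
\[
\mathcal R(\mu,\sigma)=E\,[\,n\ln\hat\sigma^2\,]+b(\lambda),\qquad
b(\lambda)=n\Bigl\{(n+k+\lambda)\,E\,\frac1{\chi^2_{n-k}(\lambda)}-1\Bigr\}.
\]
(See also Noda, Miyaoka \& Itoh 1996.) The value $b(0)=2(k+1)n/(n-k-2)$ is the AICc penalty.

\begin{theorem}\label{thm:nobars}
Suppose that $k(n-k-4)\ge2$. Then $b(\lambda)$ decreases from $b(0)$ to $0$ as $\lambda$ increases from $0$ to $\infty$. Moreover,
\[
\inf_T\ \sup_{\mu\in\R^n,\ \sigma>0}\bigl|E\,T(Y)-\mathcal R(\mu,\sigma)\bigr|=\frac{(k+1)\,n}{n-k-2},
\]
where $T$ ranges over the statistics that are integrable for all $(\mu,\sigma)$. The infimum is attained by $T=n\ln\hat\sigma^2+b(0)/2$.
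\end{theorem}

\begin{proof}
Put $\nu=n-k>4$, and let $N$ be Poisson with mean $\lambda/2$. Then $E[1/\chi_\nu^2(\lambda)]=E[1/(\nu-2+2N)]$. The identity $\lambda\,E\,u(N)=E[2N\,u(N-1)]$ turns the formula for $b$ into
\[
b(\lambda)=n\,E\,\gamma(2N),\qquad \gamma(x)=\frac{\nu+2k}{\nu-2+x}-\frac{\nu-4}{\nu-4+x}.
\]
We have $\gamma'(x)\le0$ exactly when $\{(\nu-2+x)/(\nu-4+x)\}^2\le(\nu+2k)/(\nu-4)$. The left side is largest at $x=0$, where the inequality reads $k(\nu-4)\ge2$. So $\gamma$ decreases to $0$, and therefore $b$ does too. In particular, the stated $T$ has bias at most $b(0)/2$ in absolute value.

Conversely, let $T$ have bias at most $\beta$ in absolute value, and put $T'=T-n\ln\hat\sigma^2$. At $(\mu,\sigma)=(0,1)$ we have $E\,T'\ge b(0)-\beta$. The same law of $Y$ arises if $\sigma<1$ is fixed and $\mu$ is drawn from $N(0,(1-\sigma^2)I_n)$. By Fubini's theorem, the same expectation is therefore at most $\beta+E\,b(\lambda)$, where $\lambda$ is now random. As $\sigma\to0$, $\lambda$ tends to infinity in probability, so $E\,b(\lambda)\to0$. Hence $b(0)-\beta\le\beta$.
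\end{proof}

\begin{remark}
Theorem~4.3 of Maier (2013) states that when $\lambda$ is proportional to $n$, the shift in the AICc grows with $n$. The exact formula shows instead that the shift never exceeds the AICc penalty. This agrees with the large-$n$ penalty found by Sawa (1978).
\end{remark}

\section{Summary and discussion}

For normal errors of known variance, questions about $m$ statistics of $n$ data points were reduced in \S\,2 to questions in $m$ dimensions. Preserving means gave confidence regions with the ordinary chi-squared critical value. Preserving a variance as well gave normal quantiles, with an error set by curvature alone. Neither result is specific to information criteria.

In \S\,3 they gave finite-sample tests for any pair of linear models. They also gave a normal approximation for the AIC difference of any two models with stable fits, and valid regions for the differences in expected discrepancy among arbitrary fits. In \S\,4 it was found that without error bars, the AICc shift is bounded. No criterion can remove more than half of it in the worst case.

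The results have limits. Normality of the errors is used throughout. For a rough statistic, the region of Theorem~\ref{thm:region} is valid but may be much wider than necessary. No efficient algorithm for that region is claimed, apart from the explicit outer bounds given. The lower-order constants in Theorem~\ref{thm:quantile}, and the constant $17$ in Theorem~\ref{thm:student}, have not been optimized. It would be useful to know whether counting data, with Poisson errors, admit a similar reduction.

\section*{Appendix A. Quantiles of a convex perturbation}

We use the inequality of Ehrhard (1983). If $\xi$ is a standard normal vector, $C_1$ and $C_2$ are closed convex sets of positive probability, and $0<t<1$, then
\[
\Phi^{-1}P\bigl(\xi\in tC_1+(1-t)C_2\bigr)\ge t\,\Phi^{-1}P(\xi\in C_1)+(1-t)\,\Phi^{-1}P(\xi\in C_2).
\]

\begin{lemmaA}
Let $\omega$ be a convex function with $E|\omega(\xi)|<\infty$, and let $Q=\ip b\xi+\omega(\xi)$. For every real $z$,
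\[
P\bigl(Q\le|b|z+\bar\omega\bigr)\ge\Phi(z),\qquad
\bar\omega:=\sup\bigl\{E[\omega\mid A]:P(A)\ge\Phi(-|z|)\bigr\}.
\]
\end{lemmaA}

\begin{proof}
After a rotation, $\ip b\xi=|b|\xi_1$. Let $q(x)=\inf\{u:P(Q\le u)\ge\Phi(x)\}$, so that $q(\xi_1)$ has the law of $Q$. The sets $\{Q\le q(x)\}$ are convex and have probability at least $\Phi(x)$. Applying Ehrhard's inequality to two of them shows that $q$ is convex. Hence $d(x):=q(x)-|b|x$ is convex. It suffices to show that $d(z)\le\bar\omega$.

Let $A_-=\{\xi_1\le z\}$. Among events of a given probability, the integral of $Q$ is least on a lower tail of $Q$. So $E[q(\xi_1);A_-]\le E[Q;A_-]$, which gives
\[
E[d(\xi_1)\mid\xi_1\le z]\le E[\omega\mid A_-]\le\bar\omega .
\]

Next, let $A_+$ be an event of probability $\Phi(-z)$ on which $Q$ takes its largest values. Then $E[Q;A_+]=E[q(\xi_1);\xi_1>z]$. Since $E[\xi_1;A_+]\le E[\xi_1;\xi_1>z]$,
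\[
E[d(\xi_1)\mid\xi_1>z]\le E[\omega\mid A_+]\le\bar\omega .
\]

By convexity, $d\ge d(z)$ on at least one of the two half-lines ending at $z$. Therefore $d(z)\le\bar\omega$.
\end{proof}

\section*{Appendix B. Proof of Theorem~\ref{thm:size}}

A point of $\mathcal D(y)$ has the form $E\,F(y+H)$, where $H=h+B\xi$, with $|h|\le z+2/n$ and $\|B\|\le1$. In particular, $E|H|^2\le m+(z+2/n)^2$. By Lemma~\ref{lem:stable}, the part of its $l$th coordinate that comes from the residual sums of squares is
\[
\RSS^l(y)-\RSS^0(y)+2\ip{\hat y^0(y)-\hat y^l(y)}h ,
\]
up to an error of at most $K(E|H|^2+\varepsilon n)\le K(m+z^2)+o(1)$. It remains to show that for each fit,
\[
|E\,k_\varepsilon(y+H)-k|\le D+o(1).
\]

Let $r_n$ be the radius of the ball in the theorem. For $x\in\R^n$, put $v(u)=\hat y(x+u)-\hat y(y)$. Then $k_\varepsilon(x)=\varepsilon^{-1/2}E\ip W{v(\sqrt\varepsilon\,W)}$. By Lemma~\ref{lem:stable}, $|v(u)|\le2K(|x-y|+|u|)$. So for every $x$,
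\[
|k_\varepsilon(x)|\le2K\,(n^2|x-y|+n).
\]
Gaussian concentration gives
\[
P(|H|>r_n-1)\le P\bigl(|\xi|>\sqrt m+3\sqrt{\ln n}\bigr)\le n^{-9/2}.
\]
By the Cauchy--Schwarz inequality, and since $k\le n$, this event contributes $O(n^{-1/4})$ to $E|k_\varepsilon(y+H)-k|$.

Now let $|x-y|\le r_n-1$. Take a $2$-Lipschitz function $\chi\colon\R^n\to[0,1]$ that equals $1$ for $|u|\le1/2$ and $0$ for $|u|\ge1$. The field $\chi v$ is Lipschitz, so Gaussian integration by parts yields
\[
k_\varepsilon(x)=E\bigl[\chi\dv v+\ip{\nabla\chi}v\bigr]+\varepsilon^{-1/2}E\bigl[(1-\chi)\ip Wv\bigr],
\]
with the functions evaluated at $\sqrt\varepsilon\,W$. On the event $\sqrt\varepsilon\,|W|<1/2$, the combined integrand is $\dv v$, which is within $D$ of $k$. On the complementary event it is bounded by a polynomial in $n$ and $|W|$, with coefficients depending only on $m,z,K,D$. That event is $|W|\ge n^{3/2}/2$, and its probability decays faster than any power of $n$. Hence $|k_\varepsilon(x)-k|\le D+o(1)$, uniformly in these $x$. This completes the proof. \qed

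\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Adamczak, R. \& Wolff, P. 2015 Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Relat. Fields} \textbf{162}, 531--586.

Akaike, H. 1973 Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, pp.~267--281. Budapest: Akad\'emiai Kiad\'o.

Andrews, I. \& Mikusheva, A. 2016 A geometric approach to nonlinear econometric models. \emph{Econometrica} \textbf{84}, 1249--1264.

Bei, X. \& Navjeevan, M. 2026 Inference under first-order degeneracy. arXiv:2602.07377.

Bellec, P. C. \& Zhang, C.-H. 2021 Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} \textbf{49}, 1864--1903.

Bobkov, S. G., G\"otze, F. \& Sambale, H. 2019 Higher order concentration of measure. \emph{Commun. Contemp. Math.} \textbf{21}, 1850043.

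Bretagnolle, J. \& Massart, P. 1989 Hungarian constructions from the nonasymptotic viewpoint. \emph{Ann. Probab.} \textbf{17}, 239--256.

Chatterjee, S. 2009 Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Relat. Fields} \textbf{143}, 1--40.

Efron, B. 2004 The estimation of prediction error: covariance penalties and cross-validation. \emph{J. Amer. Statist. Assoc.} \textbf{99}, 619--632.

Ehrhard, A. 1983 Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} \textbf{53}, 281--301.

Eldan, R. 2013 Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} \textbf{23}, 532--569.

Eldan, R., Koehler, F. \& Zeitouni, O. 2022 A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Relat. Fields} \textbf{182}, 1035--1051.

Klartag, B. 2018 Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. \emph{J. Geom. Anal.} \textbf{28}, 2008--2027.

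Laurent, B. \& Massart, P. 2000 Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} \textbf{28}, 1302--1338.

Liao, Z. \& Shi, X. 2020 A nondegenerate Vuong test and post selection confidence intervals for semi/nonparametric models. \emph{Quant. Econ.} \textbf{11}, 983--1017.

Linhart, H. 1988 A test whether two AIC's differ significantly. \emph{South African Statist. J.} \textbf{22}, 153--161.

Lov\'asz, L. \& Simonovits, M. 1993 Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} \textbf{4}, 359--412.

Maier, R. S. 2013 Information criteria for deciding between normal regression models. arXiv preprint, May 2013.

Noda, K., Miyaoka, E. \& Itoh, M. 1996 On bias correction of the Akaike information criterion in linear models. \emph{Commun. Statist. Theory Methods} \textbf{25}, 1845--1857.

Sawa, T. 1978 Information criteria for discriminating among alternative regression models. \emph{Econometrica} \textbf{46}, 1273--1291.

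Schennach, S. M. \& Wilhelm, D. 2017 A simple parametric model selection test. \emph{J. Amer. Statist. Assoc.} \textbf{112}, 1663--1674.

Shi, X. 2015 A nondegenerate Vuong test. \emph{Quant. Econ.} \textbf{6}, 85--121.

Stein, C. M. 1981 Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} \textbf{9}, 1135--1151.

Trippe, B. L., Deshpande, S. K. \& Broderick, T. 2023 Confidently comparing estimates with the c-value. \emph{J. Amer. Statist. Assoc.}; arXiv:2102.09705.

Vuong, Q. H. 1989 Likelihood ratio tests for model selection and non-nested hypotheses. \emph{Econometrica} \textbf{57}, 307--333.

Ye, J. 1998 On measuring and correcting the effects of data mining and model selection. \emph{J. Amer. Statist. Assoc.} \textbf{93}, 120--131.
\par\endgroup

\end{document}
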